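# Troubleshooting with Questions on Polytrees: The Limits of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in a polytree Bayesian network with small probability tables takes linear time. We ask whether troubleshooting is also tractable on such a network when designated variables can be observed at a cost. Suppose that exactly one of $n$ faults is present and that each fault has its own perfect repair action. Ignoring all questions then gives a strategy within a factor $(n+1)/2$ of the optimum. We prove that for every fixed $n\ge2$, any smaller factor is *NP*-hard, even on polytrees whose variables have at most two parents and three states. When $n$ is unrestricted, we obtain almost polynomial lower bounds on the same networks with unit costs. For networks with $N$ variables, polynomial time cannot give the factor $2^{(\log N)^{1-\epsilon}}$ unless *NP* has quasi-polynomial algorithms. For some $\kappa>0$, it cannot give $N^{\kappa/\log\log N}$ unless the Exponential Time Hypothesis fails.

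## 1 Introduction

A troubleshooter faces a broken device described by a Bayesian network. It can attempt repairs, and it can ask questions that make the right repair easier to find. Its aim is to restore the device at the least expected cost. Practical systems decide when to ask by a short look-ahead (Heckerman et al., 1995; Jensen et al., 2001), since exact optimization is *NP*-hard (Vomlelová, 2003).

Without questions, much is known about approximation. Lín (2012) proved that no factor below 4 is attainable for dependent actions or dependent faults unless *P=NP*, and stressed that this happens on networks with easy inference. A greedy rule attains the factor 4 for dependent actions (Kaplan et al., 2005). Lín left the case of questions open. The extended version of that paper (Lín, 2013) states an $\Omega(\log n)$ lower bound for questions that are arbitrary functions of one variable with $n$ states.

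That leaves open whether a simple network makes good questioning possible. There is reason to hope so. MAP is inapproximable on polytrees (Park and Darwiche, 2004), but it has a fully polynomial approximation scheme once both the treewidth and the number of states are bounded (de Campos, 2011). Limited memory influence diagrams behave in the same way (Mauá et al., 2012). The closest negative results on adaptive observation do not impose these two bounds. Krause and Guestrin (2009) prove that optimal conditional plans are $\mathit{NP}^{\mathit{PP}}$-hard on polytrees, with no bound on the number of states. Golovin and Krause (2011) prove polynomial inapproximability for adaptive covering with general priors, assuming that the polynomial hierarchy does not collapse.

Section 2 defines the problem and analyzes the strategy that asks nothing. Section 3 contains the lower bounds.

**Our Contribution.** We show that bounding both parameters does not help. On polytrees with at most two parents and three states per variable, with a single fault and one perfect action per fault, we prove the following.

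- For each fixed number $n\ge2$ of faults, the approximation threshold is exactly $(n+1)/2$ unless *P=NP* (Proposition 1 and Theorem 3). In the worst case, an efficient algorithm can do no better than ignore the questions.
- For unrestricted $n$, the problem is almost polynomially hard to approximate under standard complexity assumptions, even with unit costs and equally likely faults (Theorem 4).

The first result extends to hidden Markov chains with a constant number of states, which depends on $n$ and on the factor. We also obtain a lower bound for the value of information about one bit in a binary polytree.

The main difficulty is that a polytree has no room for the incidence graph of a hard covering problem. We encode that graph in the probabilities. The sets are represented by independent rare events, and a coincidence of such events is worth investigating only if the sets have a common element.

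Some of our tools are borrowed. Covers by triples were used for troubleshooting by Vomlelová and Vomlel (2003). Amplification by self-composition is familiar from decision tree minimization (Hancock et al., 1996; Sieling, 2008). We also use fingerprints modulo primes (Karp and Rabin, 1987), the standard sharing of a secret by parity, and a product argument in the manner of Nisan et al. (1999).

## 2 Troubleshooting Models and Strategies

A *polytree* is a Bayesian network whose underlying undirected graph is a tree. All probabilities and costs are rational, and logarithms are binary.

**Definition 1** (Troubleshooting with Questions on Polytrees (*TSQP*)). Input: A polytree with $N$ variables, each having at most two parents and at most three states. Among them are binary *faults* $F_1,\dots,F_n$, exactly one of which equals 1. Action $A_i$ has cost $c_i>0$ and repairs the device if and only if $F_i=1$. Some binary variables are designated as *questions* and have positive costs. Asking a question reveals its value.

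Objective: Find a strategy with minimum expected cost of repair.

A *strategy* selects each action or question on the basis of earlier outcomes and continues until the device is repaired. We write $ECR(\mathbf s)$ for the expected total cost of a strategy $\mathbf s$, and $opt$ for the minimum.

**Example 1.** Take two equally likely faults and actions of cost 10. Let there be $c$ questions of cost one, whose values are uniformly random subject to their parity being $F_1$. Fewer than $c$ answers say nothing about the fault, so $opt=\min\{15,\,10+c\}$. Here the price of learning $F_1$ is visible in the model. We will build models in which it is hard to estimate.

**Ignoring the Questions.** Let $P_i=\mathcal P(F_i=1)$. The classical rule performs the actions in non-increasing order of $P_i/c_i$. Its guarantee is a case of an inequality of Eastman et al. (1964).

**Proposition 1.** *This rule has expected cost at most $\frac{n+1}{2}\,opt$.*

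*Proof.* Every strategy pays for the successful action, so $opt\ge\sum_iP_ic_i$. Number the actions in the order of the rule. For $j<i$ we have $P_ic_j\le P_jc_i$, and hence
$$P_ic_j\le\sqrt{P_ic_iP_jc_j}\le\tfrac12(P_ic_i+P_jc_j).$$
The expected cost $\sum_{j\le i}P_ic_j$ is therefore at most $\frac{n+1}2\sum_iP_ic_i$. □

## 3 Hardness of Approximation

A *$\rho$-approximation algorithm* returns a number between $opt$ and $\rho\cdot opt$. This covers algorithms that print a strategy as a tree, because inference evaluates such a tree in polynomial time. Algorithms that choose one step at a time are treated in a remark after Theorem 4. From the Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) we use that *3SAT* with $v$ variables cannot be decided in time $2^{o(v)}$.

### 3.1 Locks

Our reductions are assembled from networks that make a single bit expensive to learn.

**Definition 2** (Lock). A *lock* is a polytree of binary variables with at most two parents each. One parentless variable $\sigma$, the *secret*, has no probability table and is set from outside. Some variables are questions, with positive integer costs. A *policy* asks questions adaptively and without repetition. It may toss coins and may stop at any time.

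The lock has *price at most $T$* if some policy always outputs $\sigma$ and, for either value of $\sigma$, has expected cost at most $T$.

A *simulator* is a randomized procedure that answers the questions one at a time. It does not know $\sigma$, but while answering a question it may *call* for its value. The lock has *strength at least $R$* if there is a simulator such that, for either value of $\sigma$ and every policy,

1. the sequence of answers has the same distribution as in the lock, and
2. $\mathbb E[\text{cost}]\ge R\cdot\mathcal P(\text{the simulator calls})$.

To *attach* a lock to a variable $X$ of a polytree is to identify its secret with $X$. The result is again a polytree. Once $X$ and all randomness outside the lock are fixed, any policy for the whole network becomes a policy for the lock. Attached locks may therefore be replaced by independent simulators, one at a time, and property 2 applies to the cost spent in each of them.

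To *split* $X$ into $c$ *shares*, add fair coins $Y_1,\dots,Y_{c-1}$ and compute $Y_c=X\oplus Y_1\oplus\dots\oplus Y_{c-1}$ along a chain of two-parent variables. This also preserves the polytree. Given $X$, any $c-1$ shares are independent fair bits. Shares requested in an adaptive order can thus be *sampled lazily*: every request but the last is answered by a new coin, and only the last needs $X$.

For locks $\Lambda$ and $\Lambda'$, define $\Lambda\circ\Lambda'$ as follows. Split each question of $\Lambda$ into as many shares as its cost, and attach a copy of $\Lambda'$ to each share. Only the questions of these copies may be asked.

**Lemma 1.** *If $\Lambda,\Lambda'$ have prices at most $T,T'$, then $\Lambda\circ\Lambda'$ has price at most $TT'$. If they have strengths at least $R,R'$, then it has strength at least $RR'$.*

*Proof.* For the price, follow the policy for $\Lambda$ and answer each of its questions by learning all the shares. Given the variables of $\Lambda$ and the shares, each share costs at most $T'$ in expectation.

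For the strength, fix $\sigma$ and a policy. First replace all copies of $\Lambda'$ by simulators, and let $D$ be the number of them that call. Summing property 2 over the copies gives $\mathbb E[\text{cost}]\ge R'\,\mathbb E[D]$.

Next sample the shares lazily, asking a question of $\Lambda$ only when its last share is called for. Everything outside $\Lambda$ is now a randomized policy for $\Lambda$, and its cost is at most $D$. Finally replace $\Lambda$ by its simulator. Neither step changes the joint distribution of the answers and $D$. We have obtained a simulator for $\Lambda\circ\Lambda'$, and $\mathbb E[D]\ge R\cdot\mathcal P(\text{call for }\sigma)$. □

It now suffices to construct one lock with a constant gap between its price in one case and its strength in the other.

### 3.2 Reductions

**Definition 3** (Gap Triple Packing, with constants $b$ and $\delta$). Input: A set $U$ of $3t$ elements and a collection of three-element subsets, with each element in at most $b$ of them.

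Objective: Distinguish *yes-instances*, in which $t$ disjoint triples cover $U$, from *no-instances*, in which every family of disjoint triples has at most $(1-\delta)t$ members.

**Theorem 1** (Petrank (1994)). *Gap Triple Packing is* NP*-hard for some constant integer $b$ and some constant $\delta\in(0,1)$.*

Fix these constants and put $k=3b$. Color the triples greedily with $k$ colors so that intersecting triples get different colors. Complete the $i$-th color class to a partition $\mathcal C_i$ of $U$ by adding singletons. The members of these partitions are *blocks*, and $S_i(e)$ denotes the block of $\mathcal C_i$ containing $e$.

**Lemma 2.** *In a no-instance, any $j$ blocks cover at most $2j+(1-\delta)t$ elements.*

*Proof.* Add the blocks one by one. Those that contribute three new elements are disjoint triples. □

**Lemma 3.** *Fix $\beta\in(0,1)$. Given a set $X$ with $|X|\ge2$, one can compute in polynomial time sets $D(x)$, $x\in X$, of a common size $q$, in a universe of size $O(\log^3|X|)$, such that $|D(x)\cap D(x')|\le\beta q$ for $x\ne x'$.*

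*Proof.* Let $X=\{0,\dots,|X|-1\}$ and $q=\lceil\beta^{-1}\log|X|\rceil$. Let $D(x)$ consist of the pairs $(r,\,x\bmod r)$ for the first $q$ primes $r$. There are $O(q^3)$ possible pairs, and $x-x'$ has at most $\log|X|$ prime divisors. □

**Parameters.** Fix a constant $\theta\le\delta/42$ such that $1/\theta$ is a positive integer, and let $\beta=\theta/(8\cdot3^k)$. Apply Lemma 3 to $U$, obtaining sets $D_1(e)$ of size $q_1$ in a universe $H$. Apply it again to $H$, obtaining sets $D_2(h)\subseteq\{0,\dots,m-1\}$ of size $q_2$. Then $m=O((\log\log t)^3)$.

Put $\Delta=m^{k-1}-1$, and for $0\le y<m$ define
$$a_i(y)=y\,m^{i-1}\quad(i<k),\qquad a_k(y)=\Delta-y\,(1+m+\dots+m^{k-2}).$$
These integers lie in $[0,\Delta]$. By uniqueness of base-$m$ digits,
$$\sum_{i=1}^k a_i(y_i)=\Delta\iff y_1=\dots=y_k.\tag{1}$$

A *path* is a triple $(e,h,y)$ with $e\in U$, $h\in D_1(e)$ and $y\in D_2(h)$. There are $J=3tq_1q_2$ paths. Set
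$$\eta=\frac{\theta}{8(3q_1q_2)^k},\qquad p=\frac{\theta\eta^{\Delta}}{6kJ^k},$$
$$\pi_0=p^k,\quad\pi_1=q_1p^{k+1},\quad\pi_2=q_2p^{k+1}\eta^{2\Delta},\quad\pi_3=\eta^{(k-1)\Delta},\quad w=\pi_0\pi_1\pi_2\pi_3,$$
$$M=\frac{\theta}{3tw},\qquad B=\frac1{2w},\qquad W_j=\theta B\,\pi_j\cdots\pi_3\quad(j=1,2,3).$$

The number $1/\eta$ is an integer and $1/p$ is a multiple of $6J/\theta$, so $M$, $B$ and the $W_j$ are integers. Since $\Delta\log(1/\eta)$ is polynomial in $\log\log t$, we have $\eta^{-\Delta}=t^{o(1)}$. Hence all these integers are polynomial in $t$. This is the reason for applying Lemma 3 twice. From the choice of $p$ and from $W_1=\theta/(2p^k)$ we get
$$3kJp\le\theta,\qquad(3kt)^2p\le\theta,\qquad12t\le W_1\le W_2\le W_3,\qquad Mt=\tfrac23\theta B.\tag{2}$$

**Cells.** A *cell* has the following independent binary variables. Here $i$ ranges over $1,\dots,k$, $S$ over $\mathcal C_i$, and $(e,h,y)$ over paths.

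| Layer | Variables | Probability of 1 | Cost of asking |
|---|---|---|---|
| 0 | *lamps* $x_{i,S}$ | $p$ | $1$ |
| 1 | $g_1$ and $x_{i,e,h}$ | $p$ | $W_1$ |
| 2 | $g_2$ | $p$ | $W_2$ |
| 2 | $x_{i,e,h,y}$ | $p\,\eta^{2a_i(y)}$ | $W_2$ |
| 3 | $z_{i,e,h,y}$ | $\eta^{\Delta-a_i(y)}$ | not a question |

There are at most $3kt$ lamps. Layers 0–2 contain at most $3kJ$ variables besides $g_1$ and $g_2$. The cell computes
$$V=g_1\wedge g_2\wedge\bigwedge_{i=1}^k\ \bigvee_{S\in\mathcal C_i}\Big(x_{i,S}\wedge\bigvee_{\substack{e\in S\\ h\in D_1(e)}}\Big(x_{i,e,h}\wedge\bigvee_{y\in D_2(h)}(x_{i,e,h,y}\wedge z_{i,e,h,y})\Big)\Big).$$
Every variable occurs once in this formula, so computing it by chains of two-parent gates gives a polytree. The cell is *live* if $V=1$.

A *pattern* is a $k$-tuple of paths $(e_i,h_i,y_i)$. Its variables are $g_1$, $g_2$ and, for each $i$,
$$x_{i,S_i(e_i)},\quad x_{i,e_i,h_i},\quad x_{i,e_i,h_i,y_i},\quad z_{i,e_i,h_i,y_i}.$$
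The pattern is *on* if all its variables equal 1. A cell is live exactly when some pattern is on. The *excess* of a pattern is $d=\sum_ia_i(y_i)-\Delta$, so $d\ge-\Delta$. Multiplying the probabilities gives
$$\mathcal P(\text{the pattern is on})=p^{3k+2}\eta^{(k+1)\Delta+d}=\frac{w\,\eta^d}{q_1q_2}.\tag{3}$$
A pattern is *proper* if its $k$ paths coincide. Each element $e$ has $q_1q_2$ proper patterns, all of excess zero.

**Panels.** A *panel* is a lock consisting of $M$ independent cells and a secret $\sigma$. Each cell receives two questions of layer 3, namely $V$ and $V\wedge\sigma$, each of cost $W_3$. The panel also has a *bypass*, a question of cost $B$ that copies $\sigma$. Different cells are connected only through $\sigma$, so the panel is a polytree.

A policy *hits* a cell if the cell is live and the policy asks one of its layer-3 questions. It *opens* the panel if it hits a cell or asks the bypass. Until then, no answer depends on $\sigma$.

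**Lemma 4.** *For a yes-instance, the panel has price at most $B(1-\theta/3+9\theta^2)$.*

*Proof.* Process every cell as follows, skipping questions that have already been answered.

1. Ask the $t$ lamps of an exact cover. If one of them equals 1, ask all lamps. Otherwise leave the cell.
2. For each $e$ whose $k$ lamps equal 1, ask $g_1$. If it equals 1, ask the $kq_1$ variables $x_{i,e,h}$.
3. For each $(e,h)$ whose $k$ variables were found to equal 1 in step 2, ask $g_2$. If it equals 1, ask the $kq_2$ variables $x_{i,e,h,y}$.
4. For each $(e,h,y)$ whose $k$ variables were found to equal 1 in step 3, ask $V$ and $V\wedge\sigma$.

If $V=1$ is seen in some cell, we have learned $\sigma$. Otherwise ask the bypass.

By (2), the total expected cost of step 1 is at most $Mt+M\cdot tp\cdot3kt\le(\frac23\theta+\theta^2)B$. For $j=1,2,3$, the expected number of executions of step $j+1$ is at most $3tM\pi_0\cdots\pi_{j-1}$. Charge each execution in full, including skipped questions. Since $pkq_1$ and $pkq_2$ are at most 1, its expected charge is at most $2W_j$. Each of these three steps therefore costs at most $3tMw\cdot2\theta B=2\theta^2B$ in expectation.

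The bypass is avoided whenever a proper pattern is on in some cell. For a given proper pattern, consider the event that it is on and all other variables of layers 0–2 in its cell equal 0. By (2) and (3), this event has probability at least $(1-\theta)w/(q_1q_2)$. The $J$ such events in a cell are disjoint, so their union has probability at least $(1-\theta)\theta/M$. The bypass is thus needed with probability at most $\exp(-(1-\theta)\theta)\le1-\theta+2\theta^2$. Adding the costs proves the lemma. □

**Lemma 5.** *For a no-instance, either value of $\sigma$ and every policy,*
$$\mathcal P(\text{the panel is opened})-\frac{\mathbb E[\text{cost}]}{B}\le\alpha,\qquad\text{where }\alpha=\frac{(1-\delta)\theta}{3}+2\theta^2.$$

*Proof.* Call a cell *crowded* if some pattern is on and a variable of layers 0–2 outside that pattern equals 1. There are $J^k$ patterns. By (3), the probability that some cell is crowded is at most
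$$M\cdot J^k\,\frac{w\eta^{-\Delta}}{q_1q_2}\cdot3kJp=\theta\cdot3kJ^k\eta^{-\Delta}p\le\theta^2.\tag{4}$$

Consider one cell. Fix all other cells and the coins of the policy, so that the policy acts deterministically on this cell. Let $C_0$ be its expected spending on the lamps of the cell, and $C_1$ its expected spending on layers 1–3 of the cell.

If the cell is live and not crowded, exactly one pattern is on, and its variables are the only ones of value 1 in layers 0–2. Divide this event into four parts according to that pattern:

- $E_3$: the excess is negative.
- $E_2$: the excess is zero and the $h_i$ are not all equal.
- $E_1$: the excess is positive, or it is zero with the $h_i$ all equal and the $e_i$ not all equal.
- $E_0$: the pattern is proper.

By (1), these cases are exhaustive.

*Improper patterns.* We claim that for $j=1,2,3$ and any values of the layers below $j$,
$$\mathcal P(E_j\mid\text{layers }0,\dots,j-1)\le\frac\theta4\,\pi_j\cdots\pi_3=\frac{W_j}{4B}.\tag{5}$$

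For $j=3$, the given values either exclude $E_3$ or determine the pattern. Its layer-3 variables all equal 1 with probability $\pi_3\eta^{-d}\le\eta\pi_3$.

For $j=2$, they either exclude $E_2$ or determine all pairs $(e_i,h_i)$, with two of the $h_i$ different. By (1), the $y_i$ must have a common value, which lies in $\bigcap_iD_2(h_i)$. There are at most $\beta q_2$ choices, each with conditional probability $\pi_2\pi_3/q_2$. The total is at most $\beta\pi_2\pi_3$.

For $j=1$, they either exclude $E_1$ or determine one block in each $\mathcal C_i$. At most $(3q_1q_2)^k$ patterns agree with these blocks. By (3), those with positive excess contribute at most $(3q_1q_2)^k\eta\,\pi_1\pi_2\pi_3$. For those with zero excess, there are at most $3^k$ choices of the $e_i$, then at most $\beta q_1$ choices of the common $h$, and $q_2$ choices of the common $y$. They contribute at most $3^k\beta\,\pi_1\pi_2\pi_3$. Both bounds equal $\frac\theta8\pi_1\pi_2\pi_3$, and (5) follows.

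Let $I_j$ be the event that the policy asks a question of layer $j$ or higher in this cell. It is determined by the layers below $j$, because the policy sees no other part of the cell before its first such question. A hit implies $I_j$, and $W_j\,\mathcal P(I_j)\le C_1$. Thus (5) gives
$$B\cdot\mathcal P(\text{hit and }E_j)\le C_1/4\qquad(j=1,2,3).\tag{6}$$

*Proper patterns.* Run the policy, answering 0 to each lamp of the cell, until it stops or asks a question of a higher layer of the cell. Let $\mathcal S$ be the set of lamps asked, and put $s=|\mathcal S|$. Let $Z$ be the event that all of them really equal 0. By (2),
$$\mathcal P(Z)\ge1-sp\ge\tfrac12,\qquad C_0\ge s\,\mathcal P(Z)\ge s-\theta.$$

For each element, the probability that one of its proper patterns is on is at most $w=1/(2B)$. By Lemma 2, the elements covered by the blocks of $\mathcal S$ contribute at most $s+(1-\delta)t/2$ to $B\cdot\mathcal P(\text{hit and }E_0)$.

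Suppose that $E_0$ occurs with an uncovered element. The only lamps of value 1 belong to blocks containing that element, so $Z$ occurs. If the run above ended by stopping, there is no hit. Otherwise $C_1\ge W_1\mathcal P(Z)\ge6t$, and the uncovered elements contribute at most $3t/2\le C_1/4$. In either case,
$$B\cdot\mathcal P(\text{hit and }E_0)\le C_0+\theta+\frac{(1-\delta)t}2+\frac{C_1}4.\tag{7}$$

Add (6) and (7), average over what was fixed, and sum over the cells. The bypass pays exactly for its own contribution to $B\cdot\mathcal P(\text{opened})$. Together with (4), this gives
$$B\cdot\mathcal P(\text{opened})\le\mathbb E[\text{cost}]+M\Big(\frac{(1-\delta)t}2+\theta\Big)+\theta^2B.$$
The identity $Mt=\frac23\theta B$ completes the proof. □

A lucky policy can still open a panel cheaply. We remove this possibility by requiring many panels to be opened.

**Theorem 2.** *There is a constant $\gamma>1$ with the following property. Given an instance of Gap Triple Packing and an integer $L\ge1$, one can construct in time $t^{O(L)}$ a lock with unit costs and a number $T$, with $1\le T\le t^{O(L)}$, such that*

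- *for a yes-instance, the lock has price at most $T$;*
- *for a no-instance, the lock has strength at least $\gamma^LT$.*

*Proof.* Let $\Gamma$ be 1 plus the total cost of the questions of a panel divided by $B$. Put $\nu=2\theta^4/\Gamma^2$ and $K=\lceil2B/(\nu\theta)^2\rceil$. Then $K$ is polynomial in $t$, and
$$\exp(-\nu K)\le\frac{2}{(\nu K)^2}\le\frac{\theta^2}{KB}.\tag{8}$$
Form a lock $\Lambda$ by splitting $\sigma$ into $K$ shares and attaching a panel to each. For a yes-instance, Lemma 4 bounds its price by
$$T_0=KB(1-\theta/3+9\theta^2)\le KB.$$

Consider a no-instance. The simulator samples all cells in advance, and it samples a share lazily when its panel is opened. It calls for $\sigma$ only if all $K$ panels are opened. To bound the probability of this event, return to the real lock and fix the shares and the coins of the policy. The panels are now independent.

Let $X_j$ be the indicator that panel $j$ is opened, minus the cost spent in it divided by $B$. This variable lies in an interval of length $\Gamma$. Fix $\mu>0$. For a history $h$ of questions and answers in panel $j$, let $\phi_j(h)$ be the maximum of $\mathbb E[\exp(\mu X_j)\mid h]$ over all ways of continuing in that panel alone. Lemma 5 and Hoeffding's lemma give
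$$\phi_j(\emptyset)\le\exp(\mu\alpha+\mu^2\Gamma^2/8).$$

The panels remain independent given their histories $h_1,\dots,h_K$. By the definition of $\phi_j$, one more question in panel $j$ cannot increase the expectation of $\phi_j(h_j)$. Hence $\prod_j\phi_j(h_j)$ is a supermartingale, however the policy interleaves the panels. Stopping is one way of continuing, so the final product bounds the conditional expectation of $\exp(\mu\sum_jX_j)$. Markov's inequality with $\mu=4\theta^2/\Gamma^2$ yields
$$\mathcal P\Big(\sum_jX_j\ge K(\alpha+\theta^2)\Big)\le\exp(-\nu K).\tag{9}$$

Let $R'=KB(1-\alpha-\theta^2)$. If all panels are opened, then either the cost is at least $R'$ or the event in (9) occurs. By (8),
$$\mathcal P(\text{all opened})\le\frac{\mathbb E[\text{cost}]+\theta^2}{R'}.$$
A deterministic policy either asks nothing and opens nothing, or always pays at least 1. In both cases $\mathcal P(\text{all opened})\le(1+\theta^2)\,\mathbb E[\text{cost}]/R'$. This inequality survives averaging over the shares and coins. Since $\delta\ge42\theta$, the strength of $\Lambda$ is at least
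$$\frac{R'}{1+\theta^2}\ge KB(1-\alpha-2\theta^2)\ge KB(1-\theta/3+10\theta^2)\ge(1+\theta^2)T_0.$$

Finally, let $\Lambda_0$ consist of one unit-cost question that copies the secret. It has price at most 1 and strength at least 1. Define $\Lambda_\ell=\Lambda\circ\Lambda_{\ell-1}$. Each step multiplies the size by $t^{O(1)}$ and keeps all costs equal to one. By Lemma 1, $\Lambda_L$ has the required properties with $T=T_0^L$ and $\gamma=1+\theta^2$. □

### 3.3 Consequences for Troubleshooting

Given a lock and positive integers $G$, $r$, $c$, we build a *TSQP* instance with $G$ *modules* of $r$ faults each. All $n=Gr$ faults are equally likely, and all actions cost $c$.

The faulty module is selected by a Markov chain $Z_1,\dots,Z_G$ with states *before*, *here* and *after*, started from *before*. From *before*, the variable $Z_j$ moves to *here* with probability $1/(G-j+1)$ and otherwise stays. From the other two states it moves to *after*. Let $\sigma_j$ indicate that $Z_j$ is *here*.

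From each $\sigma_j$ hangs a chain of the same kind and of length $r$, started from *before* if $\sigma_j=1$ and from *after* otherwise. Its *here*-indicators are the faults of module $j$. Finally, attach a copy of the lock to each $\sigma_j$. The questions of the instance are those of the locks. The network satisfies Definition 1.

**Lemma 6.** *If the lock has price at most $T$, then $opt\le GT+cr$. If it has strength at least $R$, then*
$$opt\ge\frac{c(n+1)}{2(1+cn/R)}.$$

*Proof.* For the first bound, learn all the $\sigma_j$ and try the actions of the faulty module.

For the second, take any strategy $\mathbf s$ and replace the locks by simulators. The probability that some simulator calls is at most $ECR(\mathbf s)/R$. Define a randomized strategy without questions as follows. It runs $\mathbf s$ against the simulators, performing the actions that $\mathbf s$ requests. At the first call, it abandons $\mathbf s$ and tries the remaining actions in a fixed order.

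Its coins are independent of the fault, and for fixed coins it tries the actions in a fixed order. Its expected cost is therefore at least $c(n+1)/2$. It pays no more than $\mathbf s$ if there is no call, and at most $cn$ more otherwise. Hence $c(n+1)/2\le ECR(\mathbf s)(1+cn/R)$. □

**Theorem 3.** *For every fixed $n\ge2$ and $\epsilon>0$,* TSQP *with $n$ faults has no polynomial $(\frac{n+1}2-\epsilon)$-approximation algorithm unless* P=NP. *This holds with equally likely faults, equal action costs and unit question costs.*

*Proof.* Take the lock of Theorem 2 and write $g=\gamma^L$. Choose $G=n$, $r=1$ and $c=\lceil T\sqrt g\,\rceil$. By Lemma 6,
$$opt\le c\,(1+n/\sqrt g)\ \text{ for yes-instances},\qquad opt\ge\frac{c(n+1)}{2(1+2n/\sqrt g)}\ \text{ for no-instances}.$$
For a sufficiently large constant $L$, the ratio of these bounds exceeds $\frac{n+1}2-\epsilon$. The reduction then takes polynomial time, and Theorem 1 applies. □

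**Theorem 4.** *Consider* TSQP *with equally likely faults and all costs equal to one.*

*(a) For any $\epsilon\in(0,1)$, it has no $2^{(\log N)^{1-\epsilon}}$-approximation algorithm running in quasi-polynomial time, unless every problem in* NP *can be solved in quasi-polynomial time.*

*(b) For some constant $\kappa>0$, it has no polynomial $N^{\kappa/\log\log N}$-approximation algorithm, unless ETH fails.*

*Proof.* With $g=\gamma^L$ as before, choose $c=1$, $G=\lfloor\sqrt{g/2}\rfloor$ and $r=\lceil GT\rceil$. Then $n\le2G^2T\le gT$. Lemma 6 gives $opt\le2r$ for yes-instances and $opt\ge Gr/4$ for no-instances. The gap is $G/8=2^{\Omega(L)}$. Both $N$ and the time of the reduction are at most $2^{O(L\log t)}$.

For (a), take $L=\lceil(\log t)^{1/\epsilon}\rceil$. The reduction is quasi-polynomial, and $(\log N)^{1-\epsilon}=O(L^{1-\epsilon^2})=o(L)$. The assumed algorithm would therefore separate the two cases.

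For (b), start from a *3SAT* formula with $v$ variables. Theorem 1 gives $t=v^{O(1)}$. With $L=\lceil\sqrt v\,\rceil$ we have $\log N=O(\sqrt v\log v)$, and so $\log N/\log\log N=O(L)$. For a small constant $\kappa$, the factor $N^{\kappa/\log\log N}$ is below the gap. The formula would then be decided in time $2^{O(\sqrt v\log v)}$. □

*Remark.* A practical troubleshooter computes only its next step. In our instances, the cost of any session that repeats no step lies between 1 and $t^{O(L)}$. The expected cost of such a troubleshooter can thus be estimated to any fixed relative accuracy from $t^{O(L)}$ simulated sessions. Theorems 3 and 4 therefore apply to it as well, under the randomized versions of their complexity assumptions.

**Corollary 1.** *For every fixed $n\ge2$ and $\epsilon>0$, the lower bound of Theorem 3 also holds when the network is a time-inhomogeneous hidden Markov chain and each fault and question is a function of one hidden variable. The number of hidden states depends only on $n$ and $\epsilon$.*

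*Proof.* The network in Theorem 3 consists of chains nested to depth $O(L)$. Its undirected tree can thus be erased in $O(L)$ rounds, each deleting one path from every component. Each round adds at most one to the pathwidth: concatenate the decompositions of the remaining components along the deleted path, add to each bag the adjacent path vertex, and insert a bag for each edge of the path.

Now add to each bag the parents of its members. This gives a path decomposition of width $O(L)$ in which every variable shares a bag with its parents. The joint values of successive bags form a Markov chain with $3^{O(L)}$ states, whose tables are computed by exact inference. Since $L$ is constant, the claim follows. □

**Corollary 2.** *Fix $\rho\ge1$ and $\epsilon\in(0,1/4)$. Given a binary polytree with at most two parents per variable, a uniformly distributed target variable, a set of observable variables and a budget $Q$, it is* NP*-hard to distinguish these cases:*

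- *$Q$ adaptive observations suffice to guess the target with probability at least $1-\epsilon$;*
- *no policy with at most $\rho Q$ observations guesses it with probability above $\frac12+\epsilon$.*

*Proof.* Use Theorem 2 with the secret as the target and $Q=\lceil T/\epsilon\rceil$. For a yes-instance, apply Markov's inequality to the cost of learning the secret. For a no-instance, the simulator calls with probability at most $\rho Q/(\gamma^LT)$, which is below $\epsilon$ for a large constant $L$. A correct guess without a call has probability at most $1/2$. □

## 4 Summary and Future Work

Bounded treewidth and small variables give approximation schemes for MAP and for limited memory influence diagrams. For single-fault troubleshooting with questions and a fixed number of faults, they give no worst-case improvement over asking nothing, unless *P=NP*. In particular, no efficient look-ahead rule has a better guarantee on these networks unless *NP* has randomized polynomial algorithms.

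Our bound is exact in the number of faults, but we have no matching upper bound in the size of the network. It remains open whether *TSQP* has a polynomial $N^{o(1)}$-approximation algorithm. The number of states in Corollary 1 grows with the desired gap, so chains with one fixed number of states may still admit a constant factor. Finally, our networks are very large and rely on variables that cannot be observed. Positive results for realistic models will have to use some property beyond treewidth and the number of states, such as the ability to inspect internal variables cheaply.
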